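\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A One-Lemma Proof of the Approximation Theorem\\ for Proximal Equilibrium Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal equilibrium operators (PEOs) are neural operators that imitate forward-backward splitting
on a finite-dimensional subspace of a Hilbert space. Kratsios, Neufeld, and Schmocker showed that
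one explicit PEO, of logarithmic rank and linear depth, approximately solves every member of an
infinite family of convex programs. Their proof analyzes the forward and backward steps separately,
and then uses a bootstrap to keep the network inside the ball on which their hypotheses apply.

We prove the same theorem, with the same constants, from a single lemma. The lemma covers both
steps together with their truncation to the subspace, and it is obtained by adding three
inequalities. It charges all truncation error to the exact trajectory, so no bootstrap is needed.
\end{abstract}

\noindent\textbf{Keywords:} Operator Learning, Convex Optimization, Forward-Backward Splitting,
Algorithm Unrolling, Cyclic Monotonicity.

\section{Introduction}
\label{s:intro}

Let $X$ be a separable Hilbert space and let $f:X\to(-\infty,\infty]$ be a fixed proper, lower
semicontinuous, convex function. Each smooth convex loss $g$ in a family $\mathfrak G$ defines a
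program
\begin{equation}
\label{eq:program}
 \min_{x\in X}\ \ell_{f,g}(x),\qquad \ell_{f,g}:=f+g.
\end{equation}
Forward-backward splitting solves \eqref{eq:program} by alternating the maps $F=I-h\nabla g$ and
$J=\prox_{hf}$. Kratsios, Neufeld, and Schmocker~\cite{KNS} turn this iteration into a neural
operator with input $g$. They replace $\nabla g$ by finite differences and follow $J$ by an
orthogonal projection $P$ of finite rank. Their main theorem \cite[Theorem~3.3]{KNS} says that,
under tail conditions on $\nabla g$ and $J$, a rank of order $1+\log(1+L/\varepsilon)$ reproduces
$L$ exact iterations to accuracy $\varepsilon$, uniformly over $\mathfrak G$.

The tail condition on $J$ is available only on a ball, and in \cite{KNS} it is applied at points
computed by the network. The error bound therefore needs a bound on the network's states, which in
turn needs the error bound. This note removes that interdependence.

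\subsection{Main Contributions}

Our proof of the theorem (Theorem~\ref{thm:main} below) rests on one estimate. For either $A=F$ or
$A=J$, for every $x\in X$, and for every $z$ in the range of an orthogonal projection $P$,
\begin{equation}
\label{eq:key}
 \|Ax-PAz\|\le\|x-z\|+\|(I-P)APx\|.
\end{equation}
The last term does not depend on $z$. We take $x$ from the exact iteration and $z$ from the
network, use \eqref{eq:key} once for each half of a layer, and sum over the layers.

This one estimate replaces three ingredients of the original proof: firm nonexpansiveness of $J$,
the Baillon--Haddad theorem for $\nabla g$, and the induction that controls the error and the size
of the network's states together \cite[Lemmas~6.1, 6.2, and~6.6]{KNS}. The argument uses no
subdifferentials and no estimate on objective values. The only result we quote is the existence and
uniqueness of proximal points, which is needed to state the theorem.

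\subsection{Secondary Contributions}

The proof uses less than the theorem assumes. In particular, the gradient tails need only be
controlled on a ball. This admits quadratic losses, which the hypotheses of \cite{KNS} exclude
(Section~\ref{s:discussion}). For completeness, we also recover the guarantee on optimal values
from \cite{KNS} (Corollary~\ref{cor:value}).

\subsection{Related Work}

The closest work is \cite{KNS}, which contains the only earlier proof known to us. The
architecture, the theorem, the choice of parameters, and the routine finite-difference estimate are
taken from there. For forward-backward splitting see \cite{CW}, and for operator surrogates built
by unrolling an algorithm see \cite[Section~6.4]{SWZ}.

Treating $F$ and $J$ alike is suggested by Bauschke and Combettes \cite[Remark~2.2(c)]{BC}, who
observed, building on Moreau~\cite{Moreau}, that a forward step is itself a proximal map. Our
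starting inequality \eqref{eq:two} is a form of the standard interpolation inequality for smooth
convex functions; see \cite[Theorem~2.1.5]{Nesterov} and \cite{THG}. Cancelling function values by
summing around a cycle is the idea of cyclic monotonicity \cite{Rockafellar}, which is applied to
proximal maps in \cite{BBBRW} and to interpolation inequalities in \cite{THG}. What we add is the
choice of the cycle $x,Px,z$, whose right angle at $Px$ yields \eqref{eq:key}, and its use to
remove the bootstrap. We are not aware of an earlier statement of \eqref{eq:key}.

\subsection{Organization of Paper}

Section~\ref{s:prelim} fixes notation and recalls the model. Section~\ref{s:main} states and
discusses the theorem, and Section~\ref{s:conclusion} concludes. The proofs are in
Section~\ref{s:proofs}.

\section{Preliminaries}
\label{s:prelim}

We first record the notation and the two textbook inequalities that we use.

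\paragraph{Notation}
Let $X$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge0}$. For an integer $R\ge0$,
let $P_R$ be the orthogonal projection onto $E_R:=\operatorname{span}\{e_j:j<R\}$, so that $P_0=0$.
We identify $E_R$ with $\mathbb R^R$ through this basis. The proper, lower semicontinuous, convex
functions $X\to(-\infty,\infty]$ form the class $\Gamma_0(X)$.

\paragraph{Smooth Convex Losses}
For $\lambda>0$, let $\mathcal X_\lambda$ consist of the convex, Fr\'echet differentiable functions
$g:X\to\mathbb R$ with $\lambda$-Lipschitz gradient. Each of them satisfies
\begin{equation}
\label{eq:taylor}
 0\le g(y)-g(x)-\ip{\nabla g(x)}{y-x}\le\tfrac\lambda2\|y-x\|^2,\qquad x,y\in X.
\end{equation}
The lower bound is convexity. The upper bound follows by writing the middle expression as
$\int_0^1\ip{\nabla g(x+s(y-x))-\nabla g(x)}{y-x}\,ds$.

\paragraph{Proximal Maps}
For $f\in\Gamma_0(X)$, $h>0$, and $u\in X$, the function $hf+\frac12\|\cdot-u\|^2$ has exactly one
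minimizer~\cite{Moreau}, denoted by $Ju=\prox_{hf}(u)$. Up to an additive constant, this function is
\[
 H_u(p):=hf(p)+\tfrac12\|p\|^2-\ip up .
\]
It grows quadratically away from its minimizer:
\begin{equation}
\label{eq:growth}
 H_u(p)\ge H_u(Ju)+\tfrac12\|p-Ju\|^2,\qquad p\in X.
\end{equation}
Indeed, for $q=Ju$ and $0<s<1$, convexity of $f$ gives
\[
 0\le H_u(q+s(p-q))-H_u(q)\le s\bigl(H_u(p)-H_u(q)\bigr)-\tfrac12s(1-s)\|p-q\|^2,
\]
and we divide by $s$ and let $s\downarrow0$.

\subsection{The Proximal Equilibrium Operator}

A \emph{PEO} of rank $R$, width (or sampling level) $M$, and depth $L$ takes a continuous function
$g:X\to\mathbb R$ as its input \cite[Definition~2.1]{KNS}. Its output is the point of $E_R$
obtained by passing $0$ through $L$ layers of the form
\begin{equation}
\label{eq:layer}
 z\longmapsto\gamma z+(1-\gamma)\,P_RJ\Bigl(Uz+V\bigl(g(z+s_m)\bigr)_{m=1}^M+\beta\Bigr).
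\end{equation}
The parameters $U\in\mathbb R^{R\times R}$, $V\in\mathbb R^{R\times M}$,
$\beta,s_1,\dots,s_M\in E_R$, and $\gamma\in[0,1]$ may depend on the layer but not on $g$. The
activation $P_RJ:E_R\to E_R$ is evaluated exactly.

\section{Main Guarantee}
\label{s:main}

The hypotheses are those of \cite[Assumption~3.1]{KNS}. For $r\ge0$, let $\mathcal X_\lambda(r)$ be
the set of $g\in\mathcal X_\lambda$ such that
\begin{equation}
\label{eq:gtail}
 \|(I-P_R)\nabla g(x)\|\le\sqrt r\,2^{-R/4}\qquad\text{for all }x\in X\text{ and }R\ge0.
\end{equation}
The case $R=0$ reads $\|\nabla g(x)\|\le\sqrt r$.

\begin{assumption}[Bounded Minimizers and Proximal Tails]
\label{ass:main}
Let $\lambda>0$, $0<h\le1/\lambda$, and $r,D,C_f\ge0$. The function $f\in\Gamma_0(X)$ and the
nonempty family $\mathfrak G\subseteq\mathcal X_\lambda(r)$ have the following properties.
\begin{enumerate}
 \item[\textup{(i)}] Each $\ell_{f,g}$ with $g\in\mathfrak G$ has a minimizer of norm at most $D$.
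 \item[\textup{(ii)}] If $R\ge1$, $u\in E_R$, and $\|u\|\le2D+2+h\sqrt r$, then
 $\|(I-P_R)Ju\|\le C_f2^{-R}$.
\end{enumerate}
\end{assumption}

Given $g\in\mathfrak G$, write $F:=I-h\nabla g$. The exact trajectory is
\[
 x_0:=0,\qquad x_{l+1}:=JFx_l .
\]
For $\eta>0$, the operator to be approximated is
\[
 S_\eta(g):=x_{L_\eta},\qquad L_\eta:=\max\bigl\{1,\lceil D^2/(2h\eta)\rceil\bigr\}.
\]

\subsection{The Main Result: The Algorithm and Its Certificate}

\begin{algo}[The Construction of \cite{KNS}]
\label{alg:peo}
Given $f$, $h$, integers $L,R\ge1$, and $\delta>0$, return the PEO whose $L$ layers all have the
parameters\footnote{Here $\mathbf 1_R$ is the column of ones. The algorithm displayed in \cite{KNS}
prints the second block of $V$ as $-\mathbf 1_R$. This is a misprint for $-I_R$, as the dimensions
and \cite[Lemma~6.5]{KNS} show.}
\begin{gather*}
 M=R+1,\qquad U=I_R,\qquad V=\tfrac h\delta\begin{bmatrix}\mathbf 1_R&-I_R\end{bmatrix},\qquad
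 \beta=0,\qquad\gamma=0,\\
 (s_1,\dots,s_M)=(0,\delta e_0,\dots,\delta e_{R-1}).
\end{gather*}
\end{algo}

By substitution in \eqref{eq:layer}, this PEO maps $g$ to $z_L$, where $z_0=0$ and
\begin{equation}
\label{eq:network}
 u_l:=z_l-h\sum_{j<R}\frac{g(z_l+\delta e_j)-g(z_l)}{\delta}\,e_j,\qquad z_{l+1}:=P_RJu_l .
\end{equation}
Both $u_l$ and $z_l$ lie in $E_R$.

\begin{theorem}[Algorithmic Approximation Theorem of \cite{KNS}]
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\eta>0$ and $0<\varepsilon\le1$. Run
Algorithm~\ref{alg:peo} with $L=L_\eta$ and
\[
 R=\max\Bigl\{1,\ \Bigl\lceil4\log_2\Bigl(1+\frac{3h\sqrt r\,L}{\varepsilon}\Bigr)\Bigr\rceil,\
 \Bigl\lceil\log_2\Bigl(1+\frac{3C_fL}{\varepsilon}\Bigr)\Bigr\rceil\Bigr\},
 \qquad \delta=\frac{2\varepsilon}{3h\lambda L\sqrt R}.
\]
The resulting PEO $\mathcal G_{\eta,\varepsilon}$, of rank $R$, depth $L$, and width $M=R+1$,
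satisfies
\[
 \sup_{g\in\mathfrak G}\|S_\eta(g)-\mathcal G_{\eta,\varepsilon}(g)\|\le\varepsilon .
\]
Its size obeys $L=\mathcal O(1+\eta^{-1})$ and $R,M=\mathcal O(1+\log(1+L/\varepsilon))$, with
constants depending only on $h,r,D,C_f$.
\end{theorem}

The second guarantee of that paper, \cite[Theorem~3.4]{KNS}, follows from the first.

\begin{corollary}[Near Optimal Value]
\label{cor:value}
In the setting of Theorem~\ref{thm:main}, every $g\in\mathfrak G$ satisfies
$\ell_{f,g}(S_\eta(g))-\min\ell_{f,g}\le\eta$. If $f$ is finite and $\lambda_f$-Lipschitz on
$\{\|x\|\le2D+1\}$, then also
\[
 \ell_{f,g}(\mathcal G_{\eta,\varepsilon}(g))-\min\ell_{f,g}
 \le\eta+(\lambda_f+\sqrt r)\,\varepsilon .
\]
\end{corollary}

\subsection{Discussion}
\label{s:discussion}

The following two remarks are not used in the proofs.

\paragraph{Which Hypotheses Does the Proof Use?}
The proof of Theorem~\ref{thm:main} invokes \eqref{eq:gtail} only for $\|x\|\le2D$ and
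Assumption~\ref{ass:main}(ii) only for $\|u\|\le2D+h\sqrt r$. It never uses $\varepsilon\le1$. The
theorem therefore holds under these weaker conditions. For example, let $f=\frac12\|\cdot\|^2$ and
$g_b(x)=\frac12\ip{Kx}{x}-\ip bx$, where $Ke_j=2^{-j}e_j$ and $b$ ranges over the vectors with
$\|(I-P_R)b\|\le2^{-R}$ for all $R\ge0$. The gradient of $g_b$ is unbounded, so $g_b$ belongs to no
class $\mathcal X_\lambda(r)$. The weaker conditions hold with $\lambda=h=D=1$, $r=9$, and $C_f=0$.
Indeed, the minimizer is $(I+K)^{-1}b$, we have $Ju=u/2$, and
$\|(I-P_R)(Kx-b)\|\le3\cdot2^{-R}$ for $\|x\|\le2$.

\paragraph{Why Three Points?}
Nonexpansiveness compares two points. It gives \eqref{eq:key} with $\|(I-P)Az\|$ as the last term,
and this dependence on $z$ is what leads to a bootstrap. Even firm nonexpansiveness does not imply
\eqref{eq:key}. On $\mathbb R^2$, the matrix
$A=\frac15\left(\begin{smallmatrix}4&2\\-2&4\end{smallmatrix}\right)$ is firmly nonexpansive,
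because $\|Aw\|^2=\ip{Aw}{w}$ for all $w$. If $P$ projects onto the first axis, $x=(0,1)$, and
$z=(-1,0)$, then $APx=0$ while $\|Ax-PAz\|^2=\frac{52}{25}>2=\|x-z\|^2$.

\section{Conclusion}
\label{s:conclusion}

The forward and backward steps obey the same stability estimate under orthogonal projection, and
its error term involves only the exact input. The certificate of \cite{KNS} is the sum of this
estimate over the layers of the network.

\section{Proofs of the Guarantees}
\label{s:proofs}

Fix $f\in\Gamma_0(X)$, $g\in\mathcal X_\lambda$, and $0<h\le1/\lambda$. The forward step $F$ is the
gradient of $\psi:=\frac12\|\cdot\|^2-hg$. Since $h\lambda\le1$, inequality \eqref{eq:taylor} gives
\begin{equation}
\label{eq:psi}
 0\le\psi(y)-\psi(x)-\ip{Fx}{y-x}\le\tfrac12\|y-x\|^2,\qquad x,y\in X.
\end{equation}

\subsection{Stability Under Projection}

\begin{lemma}[Projected Stability]
\label{lem:key}
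Let $A$ be $F$ or $J$, let $P$ be an orthogonal projection on $X$, and put $Q:=I-P$. For all
$x,z\in X$ with $Pz=z$,
\[
 \|Ax-PAz\|\le\|x-z\|+\|QAPx\|.
\]
In particular, the case $P=I$ shows that $A$ is nonexpansive.
\end{lemma}

\begin{proof}
\textit{Two points.} There is a function $c:X\to\mathbb R$ such that
\begin{equation}
\label{eq:two}
 \ip{Aa-Ab}{y}\le c(a)-c(b)+\tfrac12\|y-b\|^2,\qquad a,b,y\in X.
\end{equation}
For $A=F$, take $c(a):=\ip{Fa}{a}-\psi(a)$. Then \eqref{eq:psi} gives
\[
 \ip{Fa}{y}-c(a)\le\psi(y)\le\ip{Fb}{y}-c(b)+\tfrac12\|y-b\|^2.
\]
For $A=J$, take $c(a):=hf(Ja)+\frac12\|Ja\|^2$ and write $d:=Ja-Jb$. Then \eqref{eq:growth} with
$u=b$ and $p=Ja$, followed by $\|d-(y-b)\|^2\ge0$, gives
\[
 c(a)-c(b)\ge\ip db+\tfrac12\|d\|^2\ge\ip dy-\tfrac12\|y-b\|^2.
\]

\textit{Three points.} Put $v:=Px$ and $t:=Ax-PAz-QAv$. By the triangle inequality, it suffices to
prove $\|t\|\le\|x-z\|$. Three instances of \eqref{eq:two} are
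\begin{align*}
 \ip{Ax-Av}{v+Qt}&\le c(x)-c(v)+\tfrac12\|Qt\|^2,\\
 \ip{Av-Az}{v}&\le c(v)-c(z)+\tfrac12\|v-z\|^2,\\
 \ip{Az-Ax}{v-Pt}&\le c(z)-c(x)+\tfrac12\|Pt+Qx\|^2.
\end{align*}
Add them. On the left, the inner products with $v$ cancel, leaving
$\ip{Q(Ax-Av)+P(Ax-Az)}{t}=\|t\|^2$. On the right, the values of $c$ cancel. The sums $Pt+Qx$ and
$x-z=(v-z)+Qx$ are orthogonal, so
\[
 \|t\|^2\le\tfrac12\bigl(\|Qt\|^2+\|Pt\|^2\bigr)+\tfrac12\bigl(\|v-z\|^2+\|Qx\|^2\bigr)
 =\tfrac12\|t\|^2+\tfrac12\|x-z\|^2. \qedhere
\]
\end{proof}

\subsection{The Approximation Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $g\in\mathfrak G$ and a minimizer $x^\star$ of $\ell_{f,g}$ with $\|x^\star\|\le D$. Write
$P:=P_R$ and $Q:=I-P_R$.

\textit{The exact trajectory.} By the definitions of $H$ and $\psi$,
\begin{equation}
\label{eq:split}
 H_{Fx}=h\,\ell_{f,g}+\bigl(\psi-\ip{Fx}{\cdot\,}\bigr),\qquad x\in X.
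\end{equation}
The second summand is minimized at $x$, by \eqref{eq:psi}. For $x=x^\star$, both summands are
minimized at $x^\star$, so $JFx^\star=x^\star$. As $JF$ is nonexpansive and $x_0=0$, we get
$\|x_l-x^\star\|\le D$ for all $l$. Hence $\|x_l\|\le2D$ and $\|PFx_l\|\le2D+h\sqrt r$.
Assumption~\ref{ass:main}(ii), the tail bound \eqref{eq:gtail}, and the choice of $R$ now give
\[
 \|QJPFx_l\|\le C_f2^{-R}\le\frac{\varepsilon}{3L},\qquad
 \|QFPx_l\|=h\|Q\nabla g(Px_l)\|\le h\sqrt r\,2^{-R/4}\le\frac{\varepsilon}{3L}.
\]

\textit{One layer.} By \eqref{eq:taylor}, the $j$th difference quotient in \eqref{eq:network} is
within $\lambda\delta/2$ of $\ip{\nabla g(z_l)}{e_j}$. Therefore
\[
 \|PFz_l-u_l\|\le\frac{h\lambda\delta\sqrt R}{2}=\frac{\varepsilon}{3L}.
\]
Apply Lemma~\ref{lem:key} to $J$ at the pair $(Fx_l,u_l)$, and then to $F$ at the pair $(x_l,z_l)$:
\begin{align*}
 \|x_{l+1}-z_{l+1}\|=\|JFx_l-PJu_l\|
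 &\le\|Fx_l-u_l\|+\frac{\varepsilon}{3L}\\
 &\le\|Fx_l-PFz_l\|+\frac{2\varepsilon}{3L}
 \le\|x_l-z_l\|+\frac{\varepsilon}{L}.
\end{align*}
Since $x_0=z_0$, summing over $l<L$ yields
$\|S_\eta(g)-\mathcal G_{\eta,\varepsilon}(g)\|=\|x_L-z_L\|\le\varepsilon$.

The size bounds follow from $L\le1+D^2/(2h\eta)$ and $R\le1+4\log_2(1+\kappa L/\varepsilon)$, where
$\kappa:=3\max\{h\sqrt r,C_f\}$.
\end{proof}

\subsection{The Objective Bound}

The argument below is the classical one of Beck and Teboulle~\cite{BT}, used as in \cite{KNS}. It
plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Take $u=Fx_l$ and $p=y$ in \eqref{eq:growth}, and use \eqref{eq:split} and \eqref{eq:psi} with
$x=x_l$. For every $y$ with $f(y)<\infty$, this gives
\[
 2h\bigl(\ell_{f,g}(x_{l+1})-\ell_{f,g}(y)\bigr)\le\|y-x_l\|^2-\|y-x_{l+1}\|^2.
\]
The choice $y=x_l$ shows that $\ell_{f,g}(x_l)$ is nonincreasing for $l\ge1$. The choice
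$y=x^\star$, summed over $l<L$, then gives
$\ell_{f,g}(x_L)-\ell_{f,g}(x^\star)\le D^2/(2hL)\le\eta$. Finally, $\|x_L\|\le2D$ and
$\|x_L-z_L\|\le\varepsilon\le1$. Both points thus lie in $\{\|x\|\le2D+1\}$, where $\ell_{f,g}$ is
$(\lambda_f+\sqrt r)$-Lipschitz under the additional hypothesis on $f$.
\end{proof}

\end{document}
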